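# A Short Proof of the Boosting Theorem for Newton Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm N³ of Bel Haj Ali, Nock, Nielsen and Barlaud learns a leveraged $k$-NN rule for any of four calibrated losses. Their main theorem concerns $m$ examples and $C$ classes, under a weak learning assumption with constants $\gamma_n,\gamma_u$. It states that the risk is at most $\varepsilon$ once the inverse neighborhoods visited have total size $\Omega((C+|\varepsilon|)m/(\gamma_n\gamma_u)^2)$.

We derive this theorem from a single Taylor inequality, with explicit constants and no convex duality. The constant in $\Omega$ is absolute for the three positive losses. For the calibrated Hinge loss, which is unbounded below, it carries a factor $\min\{C,|\varepsilon|\}$. A separate construction shows that this factor cannot be removed under the hypotheses of the theorem.

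## 1. INTRODUCTION

To show that an algorithm boosts, one turns a weak learning assumption into a guaranteed decrease of the risk. For smooth losses, two routes are well established.

The first goes through posterior estimation, by writing the loss as the Legendre conjugate of a generator. The paper introducing N³ [1] sets up this machinery for its proofs, and then states the boosting theorem (its Theorem 2) without printing a proof. The closest later work [2] gives rates for adaptive Newton boosting of nearest neighbors over proper scoring rules. Mansour, Nock and Williamson [3] treat a large family of models that includes nearest neighbors. They use the conjugate of the Bayes risk and a Cauchy–Schwarz comparison of successive weights. Their theorem concerns exact line search and lower-bounded losses, so it covers neither the steps of N³ nor the calibrated Hinge loss.

The second route views boosting as gradient descent [4] and bounds the loss by a parabola. This is the classical descent lemma [5, Lemma 1.2.3]. Grubb and Bagnell [6] use it to obtain boosting rates for smooth, strongly convex risks.

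We take the second route, and claim no novelty for the parabola. The losses of N³ are not strongly convex, but the weak learning assumption already bounds the slope along the chosen coordinate, so an upper bound on $F''$ is enough. The proof needs no generator, conjugate, Bregman divergence or Cauchy–Schwarz inequality, and does not even use convexity. We could not consult the full text of [2], so we make no line-by-line comparison with it.

There are two contributions: (i) a proof in a few lines of the boosting theorem, for all four losses and any oracle meeting the weak learning assumption; (ii) a lower bound showing that, for the calibrated Hinge loss, the constant in that theorem cannot be independent of both $C$ and $\varepsilon$. The second plays no part in the first.

Sections 2 to 4 give the setting, the losses and the algorithm. Section 5 proves the theorem, Section 6 gives the lower bound, and Section 7 concludes.

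## 2. PROBLEM STATEMENT

The sample is $S=\{(x_i,y_i):1\le i\le m\}$, with $y_i\in\{-1,+1\}^C$. Write $j\to_k x$ when example $j$ is among the $k$ nearest neighbors of $x$. The inverse neighborhood of $j$ is $V_j=\{i:j\to_k x_i\}$, and $n_j=|V_j|$. A leveraged $k$-NN rule and its total calibrated risk are

$$H_c(x)=\sum_{j\to_k x}\alpha_{jc}y_{jc},\qquad \varepsilon_F(H,S)=\frac1{Cm}\sum_{c=1}^C\sum_{i=1}^m F\big(y_{ic}H_c(x_i)\big).\tag{1}$$

When the class $c$ is fixed, $\mu_i=y_{ic}H_c(x_i)$ denotes the margin of example $i$.

## 3. CLASSIFICATION-CALIBRATED LOSSES

Table 1 lists the four losses of [1]. Each is twice continuously differentiable, with $F'=-a\varphi$, where $1-\varphi$ is the transfer function.

| crit | $F(x)$ | $\varphi(x)$ | $a$ | $F''(x)$ | $L$ |
|---|---|---|---|---|---|
| A | $\ln(1+e^{-x})$ | $\frac1{1+e^x}$ | $1$ | $\varphi(1-\varphi)$ | $4$ |
| B | $\ln(1+2^{-x})$ | $\frac1{1+2^x}$ | $\ln2$ | $\varphi(1-\varphi)\ln^22$ | $4/\ln^22$ |
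| C | $\sqrt{1+x^2}-x$ | $\frac12\big(1-\frac{x}{\sqrt{1+x^2}}\big)$ | $2$ | $(1+x^2)^{-3/2}$ | $1$ |
| D | $\max\{0,-x\}-\ln(2+\lvert x\rvert)$ | $\frac12\big(1-\frac{x}{2+\lvert x\rvert}\big)$ | $1$ | $(2+\lvert x\rvert)^{-2}$ | $4$ |

**Table 1.** The logistic, binary logistic, Matsushita and calibrated Hinge losses.

In every row $F''\le1/L$, so Taylor's formula gives

$$F(x+z)-F(x)\le-a\varphi(x)z+\frac{z^2}{2L}\qquad\text{for all }x,z\in\mathbb R.\tag{2}$$

The four values of $(a-\frac12)L$ are $2,\ 1.608\ldots,\ \frac32,\ 2$. All are at least $\frac32$.

## 4. N³: ADAPTIVE NEWTON NEAREST NEIGHBORS

### 4.1. Algorithm

N³ treats the classes one at a time. For class $c$, it starts from null coefficients and the weights $w_i=1/(2K_F)$, which correspond to $H=0$ in the normalization of [1]. It then repeats the following $T$ times.

1. Obtain an index $j$ from the weak example oracle WEO. Put $\sigma_i=y_{ic}y_{jc}$ for $i\in V_j$.
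2. Add $\delta_j=\frac{LK_F}{n_j}\sum_{i\in V_j}w_i\sigma_i$ to $\alpha_{jc}$.
3. For each $i\in V_j$, update $w_i$ by Table 2, with $z=\delta_j\sigma_i$.

| crit | $K_F$ | new value of $w$ |
|---|---|---|
| A | $\ln2$ | $\dfrac{w}{w\ln2+(1-w\ln2)e^z}$ |
| B | $1$ | $\dfrac{w}{w+(1-w)2^z}$ |
| C | $\frac12$ | $1-\dfrac{1-w+sz}{\sqrt{1+s^2z^2+2(1-w)sz}}$, where $s=\sqrt{w(2-w)}$ |
| D | $1$ | $\dfrac{1+\max\{0,-\xi\}}{2+\lvert\xi\rvert}$, where $\xi=z+\dfrac{1-2w}{\min\{w,1-w\}}$ |

**Table 2.** The weight updates of N³.

Step 2 adds $\delta_j\sigma_i$ to $\mu_i$ for $i\in V_j$, and changes no other margin in any class.

### 4.2. The weights in closed form

Table 2 is a recursive way of computing $\varphi$. This is observed in [1], and we check it by substitution.

**Lemma 1.** *Before every iteration, $K_Fw_i=\varphi(\mu_i)$ for all $i$.*

**Proof.** Both sides start at $\frac12$. It remains to see that the update sends $K_Fw=\varphi(x)$ to $\varphi(x+z)$.

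- For A and B, it multiplies the ratio $(1-K_Fw)/(K_Fw)$, which is $e^x$ or $2^x$, by $e^z$ or $2^z$.
- For C, we have $s=(1+x^2)^{-1/2}$ and $1-w=sx$, so the fraction equals $(x+z)/\sqrt{1+(x+z)^2}$.
- For D, we have $1-2w=x/(2+|x|)$ and $\min\{w,1-w\}=1/(2+|x|)$. So $\xi=x+z$, and the new weight is $\varphi(\xi)$. ∎

## 5. ALGORITHMIC PROPERTIES OF N³

Let $p_j$ be the fraction of the weight of $V_j$ carried by the examples with $\sigma_i=+1$. The *weak learning assumption* of [1] asks for $\gamma_u,\gamma_n>0$ such that every index returned by WEO has $n_j>0$ and

$$\text{(i)}\quad\frac1{n_j}\sum_{i\in V_j}w_i\ge\frac{\gamma_u}{K_F},\qquad\qquad\text{(ii)}\quad\Big|p_j-\frac12\Big|\ge\gamma_n .$$

Let $I$ be the multiset of indices returned, over all classes and iterations. Put $N=\sum_{j\in I}n_j$ and $\gamma=\gamma_n\gamma_u$.

**Theorem 1.** *Under the weak learning assumption, for each of the criteria A, B, C, D, the output of N³ satisfies*

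$$\varepsilon_F(H,S)\le F(0)-\frac{6\gamma^2N}{Cm}.\tag{3}$$

*In particular, for any $\varepsilon\le F(0)$, the risk is at most $\varepsilon$ once $N\ge C(F(0)-\varepsilon)m/(6\gamma^2)$.*

**Proof.** Consider one iteration, and let $r=\frac1{n_j}\sum_{i\in V_j}\varphi(\mu_i)\sigma_i$. By Lemma 1, $\delta_j=Lr$ and

$$|r|=|2p_j-1|\cdot\frac{K_F}{n_j}\sum_{i\in V_j}w_i\ge2\gamma .$$

By (2), the double sum in (1) changes by

$$\sum_{i\in V_j}\big[F(\mu_i+Lr\sigma_i)-F(\mu_i)\big]\le-\Big(a-\frac12\Big)L\,r^2n_j\le-6\gamma^2n_j .$$

That sum starts at $CmF(0)$. Adding over all iterations gives (3). ∎

We now put this in the form of [1, Theorem 2], with the constant written out.

**Corollary 1.** *Let $\varepsilon\le F(0)$. Under the weak learning assumption, $\varepsilon_F(H,S)\le\varepsilon$ provided*

$$\sum_{j\in I}n_j\ge\frac\kappa6\cdot\frac{(C+|\varepsilon|)\,m}{\gamma_n^2\gamma_u^2},\tag{4}$$

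*where $\kappa=1$ for A, B, C, and $\kappa=\min\{C,|\varepsilon|\}$ for D. If the per-class risks are summed instead of averaged, $\kappa=1$ suffices for all four criteria.*

**Proof.** Since $F(0)\le1$, inequalities (3) and (4) with $\kappa=1$ bound the summed risk: $C\varepsilon_F\le C-(C+|\varepsilon|)\le\varepsilon$. For A, B, C the loss is positive, so $\varepsilon_F\le C\varepsilon_F$. For D we have $F(0)<0$, so $C(F(0)-\varepsilon)\le C|\varepsilon|\le\kappa(C+|\varepsilon|)$, and Theorem 1 applies. ∎

**Remark.** Theorem 1 is the more informative statement. For a positive loss, (3) shows that the weak learning assumption must fail before $N$ reaches the threshold (4). The threshold of Theorem 1, in contrast, tends to zero as $\varepsilon$ approaches $F(0)$.

## 6. A LOWER BOUND FOR THE CALIBRATED HINGE LOSS

The proof of the boosting theorem is complete. For D and the averaged risk (1), it gives the rate of [1] whenever either $C$ or $\varepsilon$ is held fixed. We now show that this rate is false if the constant must be uniform in both. Since $C|\varepsilon|\ge\frac12\min\{C,|\varepsilon|\}(C+|\varepsilon|)$, the next theorem also shows that $\kappa$ has the right order.

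**Theorem 2.** *Take criterion D, any $C\ge1$ and any integer $\varepsilon\le-2$. There are a multilabel sample in a Euclidean space, parameters $k,T,\gamma_u,\gamma_n$, and an oracle meeting the weak learning assumption, such that*

$$N\ge\frac{C|\varepsilon|m}{2304\,\gamma^2}\qquad\text{and}\qquad\varepsilon_F(H,S)>\varepsilon .$$

**Proof.** Repeating the same labels and the same run in every class multiplies $N$ by $C$ and preserves the risk. So let $C=1$. Put $M=|\varepsilon|-1\ge1$, choose an integer $q\ge e^M$, and set $\delta=1/q$ and $R=Mq^2$.

*A random walk for the margins.* Let $X_t=\delta(\tau_1+\dots+\tau_t)$, where $\tau_1,\dots,\tau_R$ are independent signs whose means are defined successively by

$$\mathbb E\tau_{t+1}=\beta_t=\frac{\delta}{2\,\mathbb E\varphi(X_t)}.$$

We check by induction that these means are admissible and that $v_t=1+\mathbb EX_t^2\le(1+2\delta^2)^t\le e^{2M}$. Given the bound on $v_t$, we have $b=\mathbb E|X_t|\le e^M$. Since $\varphi(x)\ge1/(2+|x|)$, Jensen's inequality gives $0<\beta_t\le\delta(2+b)/2\le\delta e^M\le1$. Then

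$$v_{t+1}-v_t=2\delta\beta_t\,\mathbb EX_t+\delta^2\le\delta^2(1+b)^2\le2\delta^2v_t ,$$

which completes the induction.

Let $P$ be the equal mixture of this law and the uniform law on $\{-1,+1\}^R$. Under the uniform law, $\mathbb E\varphi(X_t)=\frac12$, $\mathbb E[\varphi(X_t)\tau_{t+1}]=0$ and $\mathbb E|X_R|\le\sqrt M\le e^M$. Hence, for $0\le t<R$,

$$\mathbb E_P[\varphi(X_t)\tau_{t+1}]=\frac\delta4,\qquad\frac14<\mathbb E_P\varphi(X_t)<\frac34 .\tag{5}$$

Also, $F(x)\ge-\ln(2+|x|)$ and Jensen's inequality give

$$\mathbb E_PF(X_R)\ge-\ln(2+e^M)>-(M+1)=\varepsilon.\tag{6}$$

*The sample.* The probabilities of $P$ are rational, so there are lists of sign vectors, of arbitrarily large length $\ell$, with empirical law $P$. For each entry $\tau$ of such a list and each $y=\pm1$, create an *ordinary* example $i$ with label $y$ at $(y\tau,\sqrt R\,e_i)\in\mathbb R^R\times\mathbb R^{2\ell}$. Here each ordinary example has its own basis vector $e_i$. For $1\le t\le R$ and $s=\pm1$, add an *anchor* $(t,s)$ with label $s$ at $(se_t,0)$. Thus $m=2\ell+2R$.

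An ordinary example is at squared distance $2R-1$ from the $R$ anchors $(t,y\tau_t)$, and at least $2R$ from every other example. Take $k=R$, or $k=R+1$ if an example counts as its own neighbor. The inverse neighborhoods of $(t,+1)$ and $(t,-1)$ then partition the ordinary examples. Each contains exactly one of them per list entry $\tau$, and that example has $\sigma_i=\tau_t$.

*The run.* In round $t=1,\dots,R$, the oracle returns $(t,+1)$ and then $(t,-1)$, so $T=2R$. First omit the anchors from all averages. By (5) and induction, both steps of round $t$ equal $4\cdot\delta/4=\delta$, and they move the ordinary margins from $X_{t-1}$ to $X_t$. At each step the mean weight exceeds $\frac14$, and

$$\Big|p_j-\frac12\Big|>\frac{\delta/4}{2\cdot3/4}=\frac\delta6 .$$

By (6), the final risk exceeds $\varepsilon$.

Now restore the anchors. They add at most $2R$ terms to averages having at least $\ell$ other terms. The added terms are bounded independently of $\ell$, because weights lie in $(0,1)$ and steps in $[-4,4]$. The number of steps is fixed, and $\varphi$ and $F$ are continuous. By induction on the steps, all the quantities above therefore converge to the values just computed as $\ell\to\infty$, and the three strict inequalities hold for some $\ell\ge R$.

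So the weak learning assumption holds with $\gamma_u=\frac14$ and $\gamma_n=\delta/6$, and the risk exceeds $\varepsilon$. Finally, $m\le4\ell$, $M\ge|\varepsilon|/2$ and $\delta=24\gamma$ give

$$N\ge2R\ell\ge\frac{Mm}{2\delta^2}\ge\frac{|\varepsilon|m}{2304\,\gamma^2}.\qquad∎$$

**Comments on Theorem 2.** The construction uses multilabel data and a freely chosen oracle, both of which [1, Theorem 2] allows. We claim no lower bound for the greedy oracle used in the experiments of [1].

## 7. CONCLUSION

Under the weak learning assumption, an iteration of N³ lowers the sum of the losses by at least $6\gamma_n^2\gamma_u^2$ times the size of the inverse neighborhood it visits. This follows from Taylor's formula, and adding it up gives the boosting theorem. For the calibrated Hinge loss and general oracles, the resulting dependence on $C$ and $\varepsilon$ has the best possible order as $\varepsilon\to-\infty$.
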